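# A Volume Formula for the Representation Cost of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay steers a neural network toward functions of small representation cost, the least squared parameter norm with which they can be computed. For ReLU networks of depth $L$, Jacot proposed an expansion $LR^{(0)}+R^{(1)}+R^{(2)}/L+\cdots$ of this cost, in which $R^{(0)}$ is a rank and $R^{(1)}$ is read as a measure of regularity. A general formula for $R^{(1)}$ has been known only for linear maps. We determine $R^{(1)}$ for all smooth diffeomorphisms in every dimension $d\ge2$, for networks of unrestricted width. On a solid domain without holes, the cost is $dL+2\log\max|\det Jf|+o(1)$, so the constant term records the largest expansion of volume and nothing else. We also obtain exact formulas for domains with holes, closed hypersurfaces, maps with one fold and, after relaxation, nonsmooth homeomorphisms. In dimension one, by contrast, $R^{(1)}$ is governed by the total variation of $f'$. Finally, the remainder is at least $(4-o(1))\log^2L/L$ for every volume-preserving diffeomorphism with nonconstant Jacobian. This order is attained, and $R^{(2)}$ is infinite for all such maps.

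**Keywords.** representation cost, weight decay, deep ReLU networks, implicit bias, volume-preserving maps

## 1. Introduction

Large neural networks can fit their training data in many ways, and the regularizer helps decide which fit is returned. The most common regularizer is weight decay. Its effect in function space is described by the representation cost, the smallest squared parameter norm of a network that computes a given function.

This cost is understood in two cases. For shallow ReLU networks it is a variation norm, which penalizes second derivatives [2, 18, 19]. For deep linear networks it is a Schatten quasi-norm, which favors low rank [7]. Much less is known about networks that are both deep and nonlinear.

Jacot [8] showed that, at large depth $L$, the cost per layer lies between two notions of rank. Bounds of this kind have since been obtained for residual networks [5], and Ongie and Parhi [17] extended the lower bound to infinite width. A rank, however, takes the same value on all invertible maps of a solid domain. To separate functions of equal rank, Jacot [9] proposed the expansion
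$$R_L(f)=LR^{(0)}(f)+R^{(1)}(f)+L^{-1}R^{(2)}(f)+O(L^{-2}) \tag{1.1}$$
and interpreted $R^{(1)}$ as a measure of regularity. For maps of full rank, he proved $R^{(1)}(f)\ge2\log|\det Jf(x)|$, with equality for linear maps under a positivity condition. He also proved subadditivity under composition. This leaves a basic question open: what is $R^{(1)}$ for a nonlinear map, and which kind of regularity does it control?

Several earlier ideas bear on this question. An example in the appendix of [9] makes one piecewise linear shear cheap by rescaling the coordinates, and we use the same device. Compositions of shallow networks, charged by their variation norms, are studied in [10]. Factorization into near-identity maps is used in [4]. Approximation by compositions of shears appears in complex analysis and dynamics [1, 21], and approximation by coupling layers in [20]. These approximation results do not track the parameter norm up to an additive $o(1)$. Moreover, shears preserve volume, so they cannot produce a variable determinant.

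Here we compute the constant term in four geometric scenarios, in every dimension $d\ge2$. For a diffeomorphism on a solid domain without holes, Jacot's lower bound is an equality. The key fact is that volume can be compressed by any smooth, position-dependent factor at no cost. Holes contribute through their total volume, and on a closed hypersurface only the enclosed volumes matter. The formula extends to homeomorphisms after relaxation. For a map that folds the domain once, the known bound is strict, and the exact value is set by the oscillation of the determinant. We also prove that (1.1) fails at the next order for a large class of smooth maps.

Section 2 fixes the definitions. Section 3 states the results, and Section 4 works through examples. The main proofs occupy Section 5, with supporting lemmas proved in Appendix A.

**Notation:** We write $|x|$ for the Euclidean norm and $|U|$ for Lebesgue measure. For a matrix $A$, the operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\kappa(A)=\|A\|\|A^{-1}\|$. We split $x\in\mathbb R^d$ as $(\bar x,x_d)$. The closed ball of radius $r$ about the origin is $B_r$, and $\mathbb R_+=[0,\infty)$. Smooth means $C^\infty$. Spaces of smooth functions carry the topology of uniform convergence of each derivative on compact sets.

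## 2. Preliminaries

### 2.1. Neural networks and representation cost

Let $\sigma(t)=\max\{t,0\}$, applied coordinatewise.

**Definition 2.1.** A network of depth $L\ge2$ is a map $f_\theta:\mathbb R^d\to\mathbb R^d$ of the form
$$f_\theta(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L,$$
with arbitrary finite hidden widths. Its squared norm is $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$.

A *gated product* of the network is a matrix $W_LD_{L-1}W_{L-1}\cdots D_1W_1$, where each $D_\ell$ is diagonal with entries in $\{0,1\}$. The zero matrix is a gated product, and so is the Jacobian $Jf_\theta(x)$ for almost every $x$.

**Definition 2.2.** The representation cost of a continuous map $f$ on a compact set $\Omega$ is
$$R_L(f)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\|\theta\|^2:\ \theta\text{ has depth }L,\ \sup_\Omega|f_\theta-f|\le\varepsilon\Big\}.$$

Passing to limits is the usual way to admit infinite width [17, 18, 19]. The cost in [8, 9] requires exact representation at finite width. It is at least $R_L$, so our lower bounds apply to it as well.

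### 2.2. Diffeomorphisms, shears, and volume

A *diffeomorphism* will always be a smooth diffeomorphism of $\mathbb R^d$ onto itself. An *isotopy* is a smooth family $(\Phi_t)_{t\in[0,1]}$ of diffeomorphisms with $\Phi_0=\mathrm{id}$. Its velocity fields are $X_t=(\partial_t\Phi_t)\circ\Phi_t^{-1}$. They satisfy Liouville's formula
$$\partial_t\log\det J\Phi_t=(\operatorname{div}X_t)\circ\Phi_t .$$

A *shear* is a map $x\mapsto x+\varphi(x)v$, where $v$ is a unit vector and $\varphi$ is smooth and constant along $v$. Shears preserve volume, and their inverses are shears.

A *density* is a smooth positive function $\rho$ that equals $1$ outside a compact set. Its Knothe map [11] is
$$T_\rho(x)=\Big(\bar x,\int_0^{x_d}\rho(\bar x,s)\,ds\Big).$$
This is a diffeomorphism with determinant $\rho$.

A *hole* of a compact set is a bounded connected component of its complement. We use Moser's theorem in its compactly supported form.

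**Theorem 2.3 (Moser [12]).** Let $H\subset\mathbb R^d$ be open and connected. Let $\rho_0,\rho_1$ be smooth positive functions whose difference has compact support in $H$ and integral zero. Then there is a diffeomorphism $\phi$, equal to the identity outside a compact subset of $H$, such that $(\rho_0\circ\phi)\det J\phi=\rho_1$.

## 3. Representation cost at large depth

### 3.1. Problem setting

**Setting 3.1.** The set $\Omega\subset\mathbb R_+^d$ is compact, and $f:\Omega\to\mathbb R_+^d$ is continuous. Except in Section 4.1, $d\ge2$.

Nonnegativity plays the role of the positivity condition in [9]. Our lower bounds use only the weight matrices. The results therefore also hold when biases are unpenalized, and in that case nonnegativity can be removed by translation.

Prepending an identity layer gives $R_{L+1}(f)\le R_L(f)+d$. Hence the limit
$$R^{(1)}(f)=\lim_{L\to\infty}\big(R_L(f)-dL\big)$$
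exists. Whenever it is finite, it is the constant term of (1.1), and $R^{(0)}=d$.

Taking depth to infinity before width gives the relaxed quantity
$$R^{(1)}_*(f)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\|\theta\|^2-dL:\ L\ge2,\ \theta\text{ has depth }L,\ \sup_\Omega|f_\theta-f|\le\varepsilon\Big\}.$$
This is the lower semicontinuous envelope of the finite-width constant term of [9]. Clearly $R_*^{(1)}\le R^{(1)}$.

### 3.2. Solid domains

**Scenario 1 (Solid domain).** The set $\Omega$ is the closure of a nonempty open set, and $f$ is the restriction of a diffeomorphism, also denoted $f$.

**Theorem 3.2.** In Setting 3.1 and Scenario 1,
$$R^{(1)}(f)=R_*^{(1)}(f)=2\log\max\Big\{\max_\Omega|\det Jf|,\ \sup_H\frac{|f(H)|}{|H|}\Big\},$$
where $H$ ranges over the holes of $\Omega$. In particular, if there are no holes,
$$R_L(f)=dL+2\log\max_\Omega|\det Jf|+o(1).$$

We draw three conclusions.

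- **(i) Regularity is not controlled.** Every volume-preserving diffeomorphism has $R^{(1)}=0$, however large its derivatives are.
- **(ii) Compression is free.** Only the largest determinant matters. Its variation across the domain costs nothing at this order.
- **(iii) Holes are charged.** A network must stretch a hole along with its boundary, although the hole contains no inputs. It pays only for the average expansion there.

**Remark 1 (Bottlenecks).** Fix an encoder network $E$ with values in $[0,1]^d$ and a decoder network $G$, with any input and output dimensions. Concatenation shows that $G\circ f\circ E$ costs at most
$$dL+C_{E,G}+2\log\max_{[0,1]^d}|\det Jf|+o(1).$$
Thus conclusion (i) also affects low-rank maps whose latent dimension is at least two.

Section 5.1 proves the theorem in five steps.

**Step 1: Lower bound.** A degree argument locates a large Jacobian determinant.

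**Step 2: Reduction to shallow blocks.** We bound the cost by a quantity that is subadditive under composition.

**Step 3: Elementary maps.** Shears and one-sided compressions cost nothing.

**Step 4: Volume-decreasing isotopies.** Two shears move a box away from the rest of the domain, where it can be compressed alone. Averaging these moves produces every smooth nonpositive divergence.

**Step 5: Factorization.** We write $f$ as a volume-decreasing map followed by one linear map.

### 3.3. Closed hypersurfaces

**Scenario 2 (Closed hypersurface).** The set $\Omega$ is a compact smooth embedded hypersurface without boundary, possibly disconnected. The map $f$ is the restriction of a diffeomorphism.

**Theorem 3.3.** In Setting 3.1 and Scenario 2,
$$R^{(1)}(f)=R^{(1)}_*(f)=2\log\max_H\frac{|f(H)|}{|H|},$$
where $H$ ranges over the holes of $\Omega$.

For a connected hypersurface, the constant term is determined by the volumes that $\Omega$ and $f(\Omega)$ enclose. The bound of [9] does not apply here, because the Jacobian along $\Omega$ has rank $d-1$.

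### 3.4. Homeomorphisms

**Scenario 3 (Homeomorphism).** Here $\Omega=[0,1]^d$. The map $f$ is the restriction of a homeomorphism of $\mathbb R^d$, and it is a uniform limit on $\Omega$ of diffeomorphisms.

The approximation hypothesis is automatic for $d\le3$ [14].

**Theorem 3.4.** In Setting 3.1 and Scenario 3,
$$R_*^{(1)}(f)=2\log\sup\Big\{\frac{|f(U)|}{|U|}:\ U\subset(0,1)^d\text{ open and nonempty}\Big\}.$$

No differentiability is assumed. For piecewise affine $f$, the right side is $2\log\max_\Omega|\det Jf|$.

### 3.5. Maps with a fold

**Scenario 4 (One fold).** The set $\Omega$ is the closure of a nonempty open set and has no holes. The map is $f=g_2\circ F\circ g_1$, where $g_1,g_2$ are diffeomorphisms and $F(x)=(\bar x,x_d^2)$.

**Theorem 3.5.** In Setting 3.1 and Scenario 4, put $\Theta_\pm=\max_\Omega\sigma(\pm\det Jf)$. Then
$$R^{(1)}(f)=R^{(1)}_*(f)=2\log(\Theta_++\Theta_-).$$

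The bound of [9] is $2\log\max\{\Theta_+,\Theta_-\}$. It is therefore strict whenever the determinant changes sign.

### 3.6. The remainder

**Theorem 3.6.** In Setting 3.1, let $\Omega$ be the closure of an open set, and let $f$ be smooth or piecewise affine. Suppose $\Theta=\operatorname{ess\,sup}_\Omega|\det Jf|>0$, and put
$$r_L=R_L(f)-dL-2\log\Theta.$$
Let $\mathcal M$ be the set of interior points near which $f$ is smooth and at which $|\det Jf|=\Theta$.

- (a) If $Jf$ takes two values on $\mathcal M$, then $r_L\ge(4-o(1))\log^2L/L$.
- (b) If the second derivative of $f$ is nonzero at a point of $\mathcal M$, then $r_L\ge(1-o(1))\log^2L/L$.
- (c) If $f(x)=x+\varphi(\bar x)e_d$ with $\varphi$ smooth, then $r_L\le(8+o(1))\log^2L/L$. If biases are unpenalized and $\varphi$ depends only on $x_1$, the constant $8$ improves to $4$.

For diffeomorphisms on domains without holes, Theorem 3.2 identifies $r_L$ as the remainder after the first two terms of (1.1). Parts (a) and (b) then give $R^{(2)}=\infty$. Part (a) covers every volume-preserving diffeomorphism whose Jacobian is nonconstant on $\Omega$.

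## 4. Examples

### 4.1. One dimension and an idle coordinate

In dimension one, the constant term does control regularity.

**Proposition 4.1.** Let $f:[0,1]\to\mathbb R_+$ be smooth and nonconstant, and put $V(f)=|f'(0)|+|f'(1)|+\int_0^1|f''|$. Then
$$2\log\big(V(f)/2\big)\le R_*^{(1)}(f)\le R^{(1)}(f)\le2\log V(f).$$

Take $\varphi_n(t)=t+\sin(2\pi nt)/(4\pi n)$. Then $V(\varphi_n)=2n+3$, so $R^{(1)}(\varphi_n)\to\infty$. Yet Theorem 3.2 gives the map $(x_1,x_2)\mapsto(\varphi_n(x_1),x_2)$ on $[0,1]^2$ the value $2\log(3/2)$ for every $n$. A second coordinate, returned unchanged, removes the entire cost of the oscillations.

### 4.2. The logistic fold

The map $(x_1,x_2)\mapsto(x_1,4x_2(1-x_2))$ on $[0,1]^2$ has determinants ranging over $[-4,4]$. Theorem 3.5 gives $R_L=2L+2\log8+o(1)$. The earlier lower bound is $2L+2\log4$.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.2

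**Step 1: Lower bound.** We use two lemmas. The case $J'=0$ of the first is Jacot's bound.

**Lemma 5.1 (Difference of determinants).** Any two gated products $J,J'$ of a depth-$L$ network satisfy
$$|\det J-\det J'|\le\exp\Big(\tfrac12\sum_\ell(\|W_\ell\|_F^2-d)\Big).$$

**Lemma 5.2 (Covering a volume).** Let $U$ be a nonempty bounded open set. Let $f$ be continuous and injective on $\overline U$, with constant orientation $s\in\{\pm1\}$. If networks $f_{\theta_n}$ converge uniformly to $f$ on $\partial U$, then
$$\liminf_n\ \operatorname*{ess\,sup}_U\ s\det Jf_{\theta_n}\ge|f(U)|/|U|.$$

Together these give, for every homeomorphism $f$ of $\mathbb R^d$,
$$R_*^{(1)}(f)\ge2\log\frac{|f(U)|}{|U|}\qquad\text{whenever }\partial U\subset\Omega. \tag{5.1}$$
Taking for $U$ the holes, and small balls inside $\Omega$, proves the lower bound.

**Step 2: Reduction to shallow blocks.** A *block* is a map
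$$\Psi(x)=c+\int v\,\sigma(w\cdot x+b)\,d\mu(v,w,b),$$
where $\mu$ is a finite positive measure with compact support in $S^{d-1}\times S^{d-1}\times\mathbb R$. Its *mass* $|\mu|$ is the total mass of $\mu$. The *price* of a map $g$ on a compact set $K$ is
$$P(g;K)=\inf\Big\{\sum_{j=1}^N(|\mu_j|-d):\ g=\Psi_N\circ\cdots\circ\Psi_1\text{ on }K\Big\}.$$
The price is nondecreasing in $K$, and
$$P(g_2\circ g_1;K)\le P(g_1;K)+P(g_2;g_1(K)). \tag{5.2}$$

**Lemma 5.3 (Properties of the price).** The following hold for all $d\ge1$, with $k=d+3$.

- (a) For an invertible linear map $A$, we have $P(A;K)\le\log|\det A|$.
- (b) A smooth map $Y$ agrees on $B_r$ with a block of mass at most $C_r\|Y\|_{C^k(B_{r+1})}$. Consequently $P(\mathrm{id}+Y;B_r)\le C_r\|Y\|_{C^k(B_{r+1})}$.
- (c) On a compact set $\Omega\subset\mathbb R_+^d$, we have $R^{(1)}(\sigma\circ g)\le2P(g;\Omega)$.

Since $\sigma\circ f=f$ on $\Omega$, it remains to bound the price of $f$.

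**Step 3: Elementary maps.** Let $S=\mathrm{id}+\varphi v$ be a shear. For $0<\delta<1$, put $A=I-(1-\delta)vv^\top$. Then
$$S=A^{-1}\circ(\mathrm{id}+\delta\varphi v)\circ A,\qquad A(B_r)\subset B_r .$$
By (5.2) and Lemma 5.3, $P(S;B_r)\le\log\delta+O(\delta)-\log\delta$. Letting $\delta\to0$ gives
$$P(S;K)\le0\quad\text{for every shear }S\text{ and compact }K. \tag{5.3}$$

Next fix a smooth nondecreasing function $u$ with $u=0$ on $(-\infty,0]$ and $u=1$ on $[1,\infty)$. For $0\le h\le1$, define the one-sided compression
$$\Gamma_h(x)=x-h\,e_1\int\sigma(x_1-b)\,u'(b)\,db .$$
Its first coordinate equals
$$(1-h)x_1+h\int\big(b-\sigma(b-x_1)\big)u'(b)\,db .$$
On a compact set, $x_i=\sigma(x_i+M)-M$ for large $M$. So $\Gamma_h$ agrees there with a block of mass $(d-1)+(1-h)+h=d$. Hence
$$P(\Gamma_h;K)\le0,\qquad\operatorname{div}\partial_h\Gamma_h=-u(x_1). \tag{5.4}$$

**Step 4: Volume-decreasing isotopies.** A *deformation* is a smooth family of maps $\psi_h:\mathbb R^d\to\mathbb R^d$, defined for small $h\ge0$, with $\psi_0=\mathrm{id}$. Its velocity is $\partial_h\psi_h|_{h=0}$. Call a smooth vector field *free* if it is the velocity of a deformation satisfying
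$$\limsup_{h\downarrow0}h^{-1}P(\psi_h;B_r)\le0\quad\text{for every }r.$$

**Lemma 5.4 (Free fields).** The free fields form a closed convex cone. If every velocity field of an isotopy is free, then $P(\Phi_1;K)\le0$ for all compact $K$.

We claim that every smooth field with nonpositive divergence is free.

First let $\operatorname{div}X=0$. By the Poincaré lemma, $X_i=\sum_j\partial_jA_{ij}$ for a smooth antisymmetric matrix field $A$. Multiply $A$ by a cutoff equal to $1$ near $B_r$, and extend it periodically from a cube containing the support of the cutoff. This yields a periodic divergence-free field that equals $X$ on $B_r$.

Its Fourier series converges with all derivatives. The terms have the form $v\cos(\xi\cdot x)$ or $v\sin(\xi\cdot x)$ with $v\cdot\xi=0$. Each is the velocity of a family of shears, and so is free by (5.3). Summing and letting $r\to\infty$ shows that $X$ is free.

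It follows that the freeness of a field depends only on its divergence. Let $\mathcal D$ be the set of smooth functions $q$ such that fields of divergence $-q$ are free. This is a convex cone. It is closed, because the field $-e_d\int_0^{x_d}q(\bar x,s)\,ds$ depends continuously on $q$. By (5.4), it contains $u(x_1)$.

The cone $\mathcal D$ is stable under $q\mapsto q\circ S$ for every shear $S$, including translations. Indeed, if the velocity of $\psi_h$ has divergence $-q$, then that of $S^{-1}\circ\psi_h\circ S$ has divergence $-q\circ S$, since $S$ preserves volume. Moreover,
$$P(S^{-1}\circ\psi_h\circ S;K)\le P(\psi_h;S(K))$$
by (5.2) and (5.3).

Now fix a bounded open box $Q\times I\subset\mathbb R^{d-1}\times\mathbb R$. Choose cutoffs $\alpha_n\in C_c^\infty(Q)$ and $\beta_n\in C_c^\infty(I)$ that are eventually $1$ on each compact subset. Apply the shear $x_d\mapsto x_d+n\alpha_n(\bar x)-n$, followed by the shear $x_1\mapsto x_1+2n\beta_n(x_d)-n$. Here we use $d\ge2$. We obtain
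$$q_n(x)=u\Big(x_1-n+2n\beta_n\big(x_d-n+n\alpha_n(\bar x)\big)\Big)\in\mathcal D .$$
For fixed $x$ and large $n$, this equals $u(x_1+n)=1$ if $x\in Q\times I$, and $u(x_1-n)=0$ otherwise. Thus $q_n\to\mathbf 1_{Q\times I}$ in $L^1_{\rm loc}$. The $L^1_{\rm loc}$-closure of $\mathcal D$ is a convex cone containing the indicator of every box, so it contains every nonnegative smooth function.

Averaging upgrades this to convergence of all derivatives. Let $\zeta\ge0$ be a compactly supported mollifier. If $p\in\mathcal D$, then $p*\zeta\in\mathcal D$, because its Riemann sums are positive combinations of translates of $p$.

Given a smooth $q\ge0$, choose $p_n\in\mathcal D$ with $p_n\to q$ in $L^1_{\rm loc}$. Then $p_n*\zeta\to q*\zeta$ locally with all derivatives, so $q*\zeta\in\mathcal D$. Shrinking $\zeta$ gives $q\in\mathcal D$, which proves the claim.

By Liouville's formula and Lemma 5.4, every isotopy satisfies
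$$P(\Phi_1;K)\le0\quad\text{if }t\mapsto\det J\Phi_t(x)\text{ is nonincreasing for every }x. \tag{5.5}$$

**Step 5: Factorization.** Two geometric lemmas reduce a general diffeomorphism to (5.5).

**Lemma 5.5 (Redistribution).** Let $K$ be a compact subset of a closed cube $Q$, and let $g$ be a diffeomorphism. Suppose that $|\det Jg|<\lambda$ on $K$ and that $|g(H)|<\lambda|H|$ for every hole $H$ of $K$. Then there is a diffeomorphism $\phi$ that fixes $K$ pointwise, preserves each hole, and satisfies $|\det J(g\circ\phi)|<\lambda$ on $Q$.

**Lemma 5.6 (Triangular factorization).** Let $g$ be an orientation-preserving diffeomorphism and $Q$ a closed cube. Then $g=G_1\circ T_\rho$ on $Q$, for some density $\rho$ and some isotopy $(G_t)$ of volume-preserving maps.

Let $g,K,\lambda$ be as in Lemma 5.5, with $Q$ centered at the origin. Choose a linear map $A$ with $|\det A|=\lambda$ and the same orientation as $g$. Then $\tilde g=A^{-1}\circ g\circ\phi$ has determinant in $(0,1)$ on $Q$. Write $\tilde g=G_1\circ T_\rho$ there, so that $\rho<1$ on $Q$.

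Take a cutoff $0\le\chi\le1$ that equals $1$ on $Q$ and has compact support in $\{\rho<1\}$. Put $\rho_t=1-t\chi(1-\rho)$. The isotopy $T_{\rho_t}$ has nonincreasing determinant, and its endpoint equals $T_\rho$ on $Q$. By (5.5), both factors of $\tilde g$ have nonpositive price.

Since $g=A\circ\tilde g$ on $K$, we get $P(g;K)\le\log\lambda$. Therefore, for every compact $K$ and every diffeomorphism $g$,
$$P(g;K)\le\log\max\Big\{\max_K|\det Jg|,\ \sup_H\frac{|g(H)|}{|H|}\Big\}. \tag{5.6}$$
Lemma 5.3(c) completes the proof. ∎

### 5.2. Proof of Theorem 3.3

The lower bound is (5.1). For the upper bound, take a compactly supported smooth field that equals $-\nabla\frac12\operatorname{dist}(\cdot,\Omega)^2$ near $\Omega$. Its flow $\tau_t$ fixes $\Omega$ pointwise and preserves each hole. The field has divergence $-1$ on $\Omega$, so $\det J\tau_t=e^{-t}$ there.

The map $f\circ\tau_t$ agrees with $f$ on $\Omega$ and has the same hole ratios. Apply (5.6) to it, let $t\to\infty$, and use Lemma 5.3(c). ∎

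### 5.3. Proof of Theorem 3.4

Denote the supremum by $\Theta$. The lower bound is (5.1), so assume $\Theta<\infty$. We correct the volume cell by cell, as in the smoothing of volume-preserving homeomorphisms [13].

Divide $\Omega$ into $n^d$ closed cubes $C$, and let $\Sigma$ be the union of their boundaries. Let $s_n$ be the contraction by $1-1/n$ about the center of $\Omega$. By outer regularity,
$$|f(s_nC)|\le\Theta|s_nC|<\Theta|C|.$$
The sets $f(s_nC)$ are compact. Hence a diffeomorphism $g$ close enough to $f$ satisfies both $\sup_\Omega|g-f|\le1/n$ and $|g(s_nC)|<\Theta|C|$ for every $C$.

Let $\tau$ act on each coordinate by $t\mapsto t-(1-\delta)\sin(2\pi nt)/(2\pi n)$. It preserves each $C$, and $\det J\tau\le2^{d-1}\delta$ on $\Sigma$. For small $\delta$, Lemma 5.5 applies to $g\circ s_n\circ\tau$ with $K=\Sigma$ and $\lambda=\Theta$.

The resulting diffeomorphism $g_n=g\circ s_n\circ\tau\circ\phi$ has $|\det Jg_n|<\Theta$ on $\Omega$. By (5.6) and Lemma 5.3(c), $R^{(1)}(\sigma\circ g_n)\le2\log\Theta$. Since $\tau\circ\phi$ preserves each cube, $\sigma\circ g_n\to f$ uniformly. Lower semicontinuity of $R_*^{(1)}$ finishes the proof. ∎

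### 5.4. Proof of Theorem 3.5

**Step 1: Lower bound.** Let $f_{\theta_n}\to f$ uniformly. Apply Lemma 5.2 to small balls in $\Omega$ on which $f$ is injective and $\det Jf$ has a fixed sign. For each $\varepsilon>0$ and all large $n$, this gives gated products $J,J'$ of $\theta_n$ with
$$\det J\ge\Theta_+-\varepsilon,\qquad\det J'\le-\Theta_-+\varepsilon.$$
If $\Theta_+$ or $\Theta_-$ is zero, use the zero product in its place. Lemma 5.1 now gives the lower bound.

**Step 2: Moving the determinant before the fold.** Reflections have nonpositive price, and $F$ is invariant under reflection of $x_d$. To bound the price, we may therefore assume that $g_1,g_2$ preserve orientation. By Lemma 5.6, $g_2=G_1\circ T_\rho$ near $F(g_1(\Omega))$. Put
$$m(x)=\int_0^1\rho(\bar x,tx_d^2)\,dt,\qquad\tilde T(x)=\big(\bar x,\ x_d\sqrt{m(x)}\big).$$
Then $T_\rho\circ F=F\circ\tilde T$. The last coordinate of $\tilde T$ has $x_d$-derivative $\rho(\bar x,x_d^2)/\sqrt{m(x)}$, which is bounded below by a positive constant. So $\tilde T$ is a diffeomorphism.

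With $g=\tilde T\circ g_1$, we have $f=G_1\circ F\circ g$ near $\Omega$. If $s(x)$ denotes the last coordinate of $g(x)$, then $\det Jf=2s\det Jg$.

**Step 3: Sharpening the fold.** Let $M=2\max_\Omega\det Jg$ and $\varepsilon>0$. Choose a smooth nondecreasing function $\beta$ such that

- $\beta(s)=Ms$ when $-\Theta_--\varepsilon\le Ms\le\Theta_++\varepsilon$;
- $\beta(s)=\pm(\Theta_\pm+2\varepsilon)$ when $\pm s$ is large.

Define $\tau(s)=\int_0^s2t/\beta(t)\,dt$, which is a diffeomorphism of $\mathbb R$, and put $\varphi=(\tau^{-1})^2$. Then $\varphi'\circ\tau=\beta$. So $\varphi''$ is nonnegative and compactly supported, with integral $\lambda=\Theta_++\Theta_-+4\varepsilon$. Since $\varphi(0)=\varphi'(0)=0$,
$$\varphi(t)=\int_0^\infty\sigma(t-b)\varphi''(b)\,db+\int_{-\infty}^0\sigma(b-t)\varphi''(b)\,db .$$
Thus $(\bar x,\varphi(x_d)/\lambda)$ agrees on compact sets with a block of mass $d$. By Lemma 5.3(a), the map $F_\varphi(x)=(\bar x,\varphi(x_d))$ has price at most $\log\lambda$.

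Let $\hat g$ be $g$ followed by $\tau$ in the last coordinate. Then $f=G_1\circ F_\varphi\circ\hat g$. On $\Omega$,
$$\det J\hat g=\frac{2s\det Jg}{\beta(s)}\le1.$$
In the linear range of $\beta$, this follows from the choice of $M$. Outside that range, it follows from $-\Theta_-\le\det Jf\le\Theta_+$.

As $\Omega$ has no holes, (5.6) gives $P(\hat g;\Omega)\le0$. The price of $G_1$ is nonpositive by (5.5). Hence $P(f;\Omega)\le\log\lambda$. Let $\varepsilon\to0$ and apply Lemma 5.3(c). ∎

### 5.5. Proof of Theorem 3.6

**Step 1: Comparing two Jacobians.** For a function $g$ on an interval, let $V(g)$ be the total variation of $g'$ extended by zero to $\mathbb R$. This agrees with the notation of Proposition 4.1.

**Lemma 5.7 (Variation of slopes).** Along any unit-speed segment, each coordinate $g$ of a network satisfies $V(g)\le2\prod_\ell\|W_\ell\|_F$.

**Lemma 5.8 (Rigidity).** Let $d\ge2$, and let $J,J'$ be invertible gated products with
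$$\sum_\ell\|W_\ell\|_F^2-dL-2\log\min\{|\det J|,|\det J'|\}\le\eta\le\tfrac1{32}.$$
Then
$$\log\big(1+\|J^{-1}J'-I\|\big)\le70\sqrt{\kappa(J)}\ \eta\ e^{\sqrt{L\eta}/2}. \tag{5.7}$$

Fix $L$ with $R_L(f)<\infty$. Choose depth-$L$ networks with $f_{\theta_n}\to f$ and $\|\theta_n\|^2\to R_L(f)$. By Lemma 5.7 and Helly's selection theorem, $\partial_if_{\theta_n}\to\partial_if$ in $L^1$ on every segment in $\Omega$ parallel to $e_i$. These derivatives are uniformly bounded, so they also converge in $L^1$ on cubes in $\Omega$. On any two such cubes, a subsequence of the Jacobians converges almost everywhere.

Let $x\in\mathcal M$, and let $y$ be an interior point near which $f$ is smooth. Apply Lemma 5.8 at points of convergence near $x$ and $y$, and pass to the limit. This shows that (5.7) holds for $J=Jf(x)$ and $J'=Jf(y)$ whenever
$$r_L+2\log\frac{\Theta}{|\det Jf(y)|}<\eta\le\tfrac1{32}. \tag{5.8}$$

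**Step 2: Lower bounds.** For (a), choose $x,y\in\mathcal M$ with different Jacobians, and fix $\gamma\in(0,1)$. Suppose $r_L<\eta:=4\gamma^2\log^2L/L$ for infinitely many $L$. The right side of (5.7) is then $O(L^{\gamma-1}\log^2L)$, while the left side is a positive constant. This is a contradiction.

For (b), take $y=x+L^{-1/2}v$, where $\partial_vJf(x)\ne0$. The left side of (5.7) is at least $cL^{-1/2}$ for some $c>0$. Since $x$ is an interior maximum, the logarithm in (5.8) is $O(1/L)$. Suppose $r_L<\gamma_0^2\log^2L/L$ infinitely often, with $\gamma_0<\gamma<1$. Then we may use $\eta=\gamma^2\log^2L/L$. The right side of (5.7) is $O(L^{\gamma/2-1}\log^2L)=o(L^{-1/2})$, again a contradiction.

**Step 3: Upper bound.** Let $m=\lfloor(L-2)/2\rfloor$. Build the network in three parts, adding one identity layer if $L$ is odd.

1. Use $m$ diagonal layers, each multiplying $x_d$ by $L^{-1/m}$.
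2. Use two layers to copy all coordinates and add $\varphi(\bar x)/L$ to the last one. By Lemma 5.3(b), this can be done to any accuracy at cost $2d+O(1/L)$.
3. Use $m$ diagonal layers, each multiplying $x_d$ by $L^{1/m}$.

The excess over $dL$ is
$$m\big(L^{2/m}+L^{-2/m}-2\big)+O(1/L)=(8+o(1))\log^2L/L .$$

If $\varphi=\varphi(x_1)$, let each of the first $m$ layers instead multiply $x_1$ by $L^{1/(2m)}$ and $x_d$ by $L^{-1/(2m)}$. The last $m$ layers reverse this. The middle layers add $L^{-1/2}\varphi(L^{-1/2}x_1)$, at an extra weight cost of $O(1/L)$. Without the bias penalty, the excess is
$$2m\big(L^{1/m}+L^{-1/m}-2\big)+O(1/L)=(4+o(1))\log^2L/L .\qquad∎$$

### 5.6. Proof of Proposition 4.1

Lemma 5.7 and the inequality $t\le e^{t-1}$ give $V(f_\theta)\le2e^{(\|\theta\|^2-L)/2}$. Also
$$V(f)=\sup\Big\{\int_0^1f'\zeta':\ \zeta\in C_c^\infty(\mathbb R),\ |\zeta|\le1\Big\}.$$
After integration by parts, each of these integrals is continuous under uniform convergence of $f$. So $V$ is lower semicontinuous, and the lower bound follows.

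For the upper bound, write
$$f(t)=f(0)+f'(0)\sigma(t)+\int_0^1f''(b)\sigma(t-b)\,db.$$
Then $f/V(f)$ is a block of mass at most $1$. Apply Lemma 5.3(a) and (c). ∎

## 6. Conclusion

For diffeomorphisms in dimension at least two, the constant term of the representation cost is twice the logarithm of a volume ratio. It places no other restriction on the map, and a single fold adds an explicit charge. The $1/L$ term of the proposed expansion is infinite for all volume-preserving diffeomorphisms with nonconstant Jacobian.

Several cases remain open. We have no exact formula for maps with several folds or for general low-rank maps. For piecewise affine homeomorphisms, we determine the relaxed constant term but not the exact finite-width one. We also prove no general upper bound on the rate of the $o(1)$ term.

## Appendix A. Proofs of auxiliary lemmas

### A.1. Proof of Lemma 5.1

If some width is below $d$, both determinants vanish. Otherwise, let $\Lambda^dW$ denote the matrix of $d\times d$ minors of $W$. By the Cauchy–Binet formula, $\Lambda^d$ is multiplicative. Put $\xi_\ell=\Lambda^d(D_\ell W_\ell\cdots D_1W_1)$, a column vector, with $\xi_0=1$. Define $\xi_\ell'$ in the same way from the gates of $J'$.

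Let $\Pi_\ell$ be the orthogonal projection onto $\operatorname{span}(\xi_\ell,\xi_\ell')$, and set $C_\ell=(\Lambda^dW_\ell)\Pi_{\ell-1}$. Then
$$\det J=C_L(\Lambda^dD_{L-1})C_{L-1}\cdots(\Lambda^dD_1)C_1,$$
and the analogous formula, with the same matrices $C_\ell$, holds for $J'$.

Each $\Lambda^dD_\ell$ is diagonal with entries in $\{0,1\}$. So both determinants are subsums of the expansion of $C_L\cdots C_1$ into products of entries. As with the path norm [16], it follows that
$$|\det J-\det J'|\le|C_L|\cdots|C_1|\le\prod_\ell\|C_\ell\|_F,$$
where $|C_\ell|$ is the entrywise absolute value.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $W_\ell$, padded with zeros. The two largest singular values of $\Lambda^dW_\ell$ are $s_1\cdots s_d$ and $s_1\cdots s_{d-1}s_{d+1}$. Since $\Pi_{\ell-1}$ has rank at most two,
$$\|C_\ell\|_F^2\le s_1^2\cdots s_{d-1}^2\,(s_d^2+s_{d+1}^2)\le e^{\|W_\ell\|_F^2-d}.$$
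The last step applies $t\le e^{t-1}$ to each of the $d$ factors. ∎

### A.2. Proof of Lemma 5.2

Let $C\subset f(U)$ be compact. It has positive distance from $f(\partial U)$. So, for large $n$, the Brouwer degree of $f_{\theta_n}$ on $U$ equals $s$ at every point of $C$.

For almost every point, this degree is the sum of the signs of $\det Jf_{\theta_n}$ over its preimages. Thus almost all of $C$ lies in the image of $\{x\in U:s\det Jf_{\theta_n}(x)>0\}$. Hence
$$|C|\le|U|\operatorname*{ess\,sup}_U\sigma(s\det Jf_{\theta_n}).$$
Let $|C|\uparrow|f(U)|$, which is positive. ∎

### A.3. Proof of Lemma 5.3

(a) Write the singular value decomposition as $A=\sum_is_iv_iw_i^\top$. On a compact set and for large $M$,
$$Ax=\sum_is_iv_i\big(\sigma(w_i\cdot x+M)-M\big),$$
which is a block of mass $\sum_is_i$. In particular, orthogonal maps have mass $d$. Now write $A=O(S^{1/n})^n$, with $O$ orthogonal and $S$ positive definite. This gives $P(A;K)\le n\sum_i(s_i^{1/n}-1)$, which tends to $\log|\det A|$.

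(b) We follow Barron [3] and Breiman [6]. Multiply $Y$ by a fixed cutoff that equals $1$ on $B_r$ and is supported in $B_{r+1}$. The Fourier transform of the product is $O_r\big(\|Y\|_{C^k}(1+|\xi|)^{-d-3}\big)$. For $|t|\le r$, a smooth function $\gamma$ satisfies
$$\gamma(t)=\gamma(-r)+\gamma'(-r)\sigma(t+r)+\int_{-r}^r\gamma''(b)\sigma(t-b)\,db.$$
So each mode $e_i\cos(\xi\cdot x+\omega)$ agrees on $B_r$ with a block of mass at most $|\xi|+2r|\xi|^2$, with biases in $[-r,r]$. Fourier inversion gives the first claim. Adding a block of mass $d$ for the identity gives the second.

(c) Fix a factorization $g=\Psi_N\circ\cdots\circ\Psi_1$ on $\Omega$. Translate the intermediate outputs so that they lie in $\mathbb R_+^d$, and compensate in the next block. The masses do not change. Inserting $\sigma$ after every block then produces $\sigma\circ g$.

Replace each $\mu_j$ by an atomic measure $\sum_ia_i\delta_{(v_i,w_i,b_i)}$ of the same mass, supported in $\operatorname{supp}\mu_j$. All blocks involved are uniformly Lipschitz, so the error on $\Omega$ can be made smaller than any $\varepsilon$.

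An atomic block consists of two layers, with input weights $\sqrt{a_i}w_i$, biases $\sqrt{a_i}b_i$ and output weights $\sqrt{a_i}v_i$. Its weights cost $2|\mu_j|$. The total bias cost is at most a constant $\beta$ independent of $\varepsilon$.

Multiply all biases by $1/m$. Prepend $m$ layers $m^{-1/m}I$ and append $m$ layers $m^{1/m}I$. By homogeneity, the computed function is unchanged. At depth $L=2N+2m$,
$$\|\theta\|^2-dL\le2\sum_j(|\mu_j|-d)+\frac{\beta}{m^2}+dm\big(m^{2/m}+m^{-2/m}-2\big).$$
Let $\varepsilon\to0$ and then $m\to\infty$. The last two terms vanish. ∎

### A.4. Proof of Lemma 5.4

Let $\psi_h,\tilde\psi_h$ be deformations with velocities $X,\tilde X$. For small $h$, the map $\psi_h$ is injective on $B_{r+3}$, its image there contains $B_{r+2}$, and $\psi_h(B_r)\subset B_{r+1}$. In $C^k(B_{r+2})$,
$$\tilde\psi_h\circ\psi_h^{-1}=\mathrm{id}+h(\tilde X-X)+O(h^2).$$
By (5.2) and Lemma 5.3(b),
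$$P(\tilde\psi_h;B_r)\le P(\psi_h;B_r)+C_{r+1}h\|\tilde X-X\|_{C^k(B_{r+2})}+O(h^2).$$
So every deformation with a free velocity satisfies the defining inequality, and the set of free fields is closed. Rescaling $h$ and composing deformations show that this set is a convex cone.

Now let $(\Phi_t)$ have free velocity fields. Fix $\varepsilon>0$, and let $t_*$ be the supremum of those $t$ with $P(\Phi_t;K)\le\varepsilon t$. The value $t=0$ qualifies. Since $\Phi_{t_*}\circ\Phi_t^{-1}\to\mathrm{id}$ smoothly as $t\to t_*$, Lemma 5.3(b) shows that $t_*$ qualifies too.

If $t_*<1$, the deformation $\Phi_{t_*+h}\circ\Phi_{t_*}^{-1}$ has free velocity. Then $t_*+h$ qualifies for small $h$, a contradiction. Hence $P(\Phi_1;K)\le\varepsilon$. ∎

### A.5. Proof of Lemma 5.5

Put $\rho=|\det Jg|$. The compact set $Z=\{x\in Q:\rho(x)\ge\lambda\}$ is disjoint from $K$. It therefore meets finitely many components $H$ of the complement of $K$, each in a compact set. In each of them, choose $\chi\in C_c^\infty(H)$ with $0\le\chi\le1$ and $\chi=1$ on $Z\cap H$.

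If $H$ is a hole, take $\chi=1$ on so much of $H$ that $m=\int\chi\rho/\int\chi<\lambda$. Set $\rho_1=(1-\chi)\rho+\chi m$.

If $H$ is unbounded, choose $m>0$ below both $\lambda$ and $\min_{\operatorname{supp}\chi}\rho$. Set $\rho_1=(1-\chi)\rho+\chi m+\beta$, where $\beta\ge0$ is a bump outside $Q$ that makes $\int(\rho_1-\rho)=0$.

In both cases, $\rho_1<\lambda$ on $H\cap Q$, and Theorem 2.3 applies to the pair $\rho,\rho_1$. Compose the finitely many resulting diffeomorphisms. ∎

### A.6. Proof of Lemma 5.6

Take a smooth path $A_t$ of invertible matrices from $I$ to $Jg(0)$. The maps
$$g_t(x)=tg(0)+A_t\,Jg(0)^{-1}\,\frac{g(tx)-g(0)}t$$
extend smoothly to $t=0$ and form an isotopy ending at $g$. Multiply its velocity fields by a compactly supported cutoff that equals $1$ on $\bigcup_tg_t(Q)$. The new flow $\Phi_t$ is the identity outside a compact set, and $\Phi_1=g$ on $Q$.

Each $\rho_t=\det J\Phi_t$ is a density. Take $G_t=\Phi_t\circ T_{\rho_t}^{-1}$ and $\rho=\rho_1$. ∎

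### A.7. Proof of Lemma 5.7

A related bound on second-order variation appears in [15]. We first show that $V(\sigma\circ g)\le V(g)$ for piecewise affine $g$.

Applying $\sigma$ replaces $g'$ by zero on each maximal interval where $g\le0$. The slopes just before and after such an interval satisfy $s_-\le0\le s_+$, with slope zero outside the segment. The variation across the interval was at least $s_+-s_-$, and it becomes exactly $s_+-s_-$.

Now let $V_\ell$ be the vector of the values of $V$ on the neurons of layer $\ell$. Since $V$ is a seminorm that vanishes on constants, $|V_\ell|\le\|W_\ell\|_F|V_{\ell-1}|$. Finally, $|V_0|=2$. ∎

### A.8. Proof of Lemma 5.8

**Step 1: Decomposing the weights.** We separate each weight into a rank-$d$ part and a remainder, in the spirit of [9]. Put $D_L=U_0=U_L=I$. For $0<\ell<L$, let the columns of $U_\ell$ be an orthonormal basis of the range of $D_\ell W_\ell\cdots D_1W_1$. Define
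$$A_\ell=U_\ell^\top W_\ell U_{\ell-1},\qquad E_\ell=W_\ell-U_\ell A_\ell U_{\ell-1}^\top,\qquad\Pi_\ell=I-U_\ell U_\ell^\top .$$
Since $D_\ell U_\ell=U_\ell$, we have $D_\ell W_\ell U_{\ell-1}=U_\ell A_\ell$, and so $J=A_L\cdots A_1$. Also $U_\ell^\top E_\ell U_{\ell-1}=0$. The hypothesis therefore gives
$$\sum_{\ell,i}\big(s_i(A_\ell)^2-1-\log s_i(A_\ell)^2\big)+\sum_\ell\|E_\ell\|_F^2\le\eta, \tag{A.1}$$
where $s_i$ denotes the $i$th singular value. Every term is nonnegative, and in particular $\|A_\ell^{-1}\|\le2$.

The same holds for the primed objects built from $J'$. Put $\epsilon_\ell=\|E_\ell\|+\|E_\ell'\|$ and $\epsilon_0=0$. Then $\sum_\ell\epsilon_\ell^2\le4\eta$.

**Step 2: Comparing the two bases.** Equating the two decompositions of $W_\ell$ gives
$$\Pi_\ell'U_\ell=\Pi'_\ell(E_\ell'-E_\ell)U_{\ell-1}A_\ell^{-1}.$$
So $\|\Pi_\ell'U_\ell\|\le2\epsilon_\ell$, and by symmetry $\|\Pi_\ell U'_\ell\|\le2\epsilon_\ell$. Thus $O_\ell=U_\ell^\top U_\ell'$ satisfies $\|O_\ell^{-1}\|\le(1-16\eta)^{-1/2}\le2$.

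Computing $U_\ell^\top W_\ell U'_{\ell-1}$ in both ways gives
$$\Delta_\ell:=O_\ell A_\ell'-A_\ell O_{\ell-1}=U_\ell^\top E_\ell\Pi_{\ell-1}U'_{\ell-1}-U_\ell^\top\Pi_\ell'E_\ell'U_{\ell-1}'.$$
Hence $\sum_\ell\|\Delta_\ell\|\le\sum_\ell2\epsilon_\ell(\epsilon_{\ell-1}+\epsilon_\ell)\le16\eta$.

Put $M_\ell=A_\ell\cdots A_1$ and $N_\ell=M_\ell^{-1}O_\ell M'_\ell$. Then $N_0=I$, $N_L=J^{-1}J'$, and
$$N_\ell=\big(I+M_{\ell-1}^{-1}A_\ell^{-1}\Delta_\ell O_{\ell-1}^{-1}M_{\ell-1}\big)N_{\ell-1}.$$
Consequently,
$$\log(1+\|N_L-I\|)\le64\,\eta\max_\ell\kappa(M_\ell). \tag{A.2}$$

**Step 3: Bounding the condition numbers.** Let $c_\ell=\log\kappa(A_\ell)$, and let $\bar c$ be the average of the $c_\ell$. The two formulas $M_\ell=A_\ell\cdots A_1$ and $M_\ell=(A_L\cdots A_{\ell+1})^{-1}J$ give
$$\kappa(M_\ell)^2\le\kappa(J)e^{L\bar c}.$$

The extreme singular values of $A_\ell$ satisfy
$$s_1^2+s_d^2=2s_1s_d\cosh c_\ell\ge2+2\log(s_1s_d)+2\log\cosh c_\ell.$$
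By (A.1) and Jensen's inequality, $\cosh\bar c\le e^{\eta/(2L)}$. We now use $\cosh t\ge1+t^2/2$, and $e^t\le1+t+t^2$ for $0\le t\le1$. They give $(L\bar c)^2\le L\eta+\eta^2/2$, and hence $L\bar c\le\sqrt{L\eta}+\eta$. Substitution in (A.2) proves (5.7), since $64e^{\eta/2}<70$. ∎
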